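# The Effect of Large Learning Rates on Memorization in Denoising Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact minimizer of the denoising score matching loss makes a diffusion model reproduce its training set. Wu et al. (2025) proved that a large learning rate keeps stochastic gradient descent (SGD) away from this minimizer, for one-dimensional data and two-layer networks. We determine when linear stability has this effect at small noise, for ReLU networks of every depth and unrestricted width, on every finite data set in every dimension. At depths two and three, we locate the critical learning rate and compute the limit of the best stable risk in a window above it. At depth two, this limit is the average dimension of the smallest face of the convex hull containing each training point. At depth three, the network may first discard some of the points. Thus large learning rates prevent memorization of data that fill a subspace, but not of data in convex position, which is typical in high dimensions. At depth three, the effect requires minibatch noise. From depth four on, biases remove it for every data set.

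## 1 Introduction

Diffusion models are trained to predict the noise added to a training example (Vincent, 2011; Ho et al., 2020). When the noise is small, the best predictor identifies the example and subtracts it, so the resulting sampler returns copies of the training data. Trained networks often produce new samples nonetheless. Something in the training procedure must therefore keep them from reaching the optimum.

One candidate is the learning rate (LR). Wu et al. (2025) showed that, at a sufficiently large LR, a stable minimum cannot have arbitrarily small excess risk. Their proof treats two-layer networks on the real line, and their experiments suggest that the effect extends further. The result is now among the standard explanations of why diffusion models avoid memorization (Marion and Wu, 2026). To our knowledge, it has been neither proved nor disproved beyond that setting. This leaves two questions:

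- Does a large LR prevent memorization in higher dimensions and for deeper networks?
- If it does, how much of the training set can a stable network still memorize?

**Our contributions.** We answer both questions at the level of linear stability. Let $\sigma$ be the noise level. Normalize the risk so that memorization has value $0$ and the zero predictor has value $d$, the dimension. For noise prediction, our findings are as follows. The theorems also cover score prediction.

- At depth $L\in\{2,3\}$, the critical LR is of order $\sigma^{2/L}$. Below it, stable networks can memorize. For $\sigma^{2/L}\ll\eta\ll1$, the best stable risk converges to an explicit geometric quantity. For data in general position, the number of points that can be memorized is the number of vertices of the convex hull at depth two. At depth three, it is the size of the largest subset in convex position.
- Nearly orthogonal data can be memorized by a stable two-layer network at an LR within a logarithmic factor of the stability limit of a linear model.
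- The stability condition of full-batch gradient descent (GD) prevents memorization of interior points at depth two. At depth three and $d\ge2$, it places no restriction on the achievable risk.
- At depth $L\ge4$, networks with biases can stably memorize any data set, even on the line, at an LR independent of $\sigma$.

### 1.1 Related works

**Dynamical stability.** The linear stability of SGD was studied by Wu et al. (2018), and Ma and Ying (2021) used it to control derivatives with respect to the input. We need the trace bound of Wu and Su (2023), which for least squares appears in Défossez and Bach (2015). For shallow ReLU networks, stability bounds a weighted variation of the learned function (Mulayoff et al., 2021; Nacson et al., 2023; Qiao et al., 2024). Wu et al. (2025) build on the univariate form of this bound.

**Flat networks that memorize.** Liang et al. (2025a,b) showed in regression that neurons active only near the boundary of the data add little sharpness, which makes spherical data easy to fit. Our constructions at the faces of the convex hull use this idea. Wen et al. (2023) used homogeneity to bound sharpness from below, and showed that biases and normalization can permit flat memorizing solutions. These works concern fitting labels at finitely many points. Denoising also prescribes a Jacobian of size $1/\sigma$ around every point, which is the source of our thresholds.

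**Notation.** We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

## 2 Preliminaries

Fix distinct points $x_1,\dots,x_n\in\mathbb R^d$ and $\sigma\in(0,1]$. A sample is $y=x_i+\sigma z$, where $i$ is uniform on $[n]$ and $z\sim\mathcal N(0,I_d)$. The loss and the normalized risk are
$$\mathcal L(\theta)=\tfrac12\mathbb E\|f_\theta(y)-\gamma z\|^2,\qquad \mathcal R(\theta)=\mathbb E\|f_\theta(y)/\gamma-z\|^2 .$$
Here $\gamma\ge1$. Noise prediction is the case $\gamma=1$. For $\gamma=1/\sigma$, the function $-f_\theta$ estimates the score. The infimum of $\mathcal R$ over all functions tends to zero with $\sigma$, so $\mathcal R$ is the excess risk up to $o(1)$. Following Wu et al. (2025), we measure memorization by this excess risk.

A network of depth $L\ge2$ is given by
$$h_0=y,\qquad u_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=(u_\ell)_+,\qquad f_\theta=u_L .$$
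It is *standard* if every layer has a bias. It is *inner-bias-free* if only layers $1$, $2$ and $L$ have one. The two classes coincide for $L\le3$. Widths are arbitrary, and all parameters are trained.

Derivatives use the backpropagation convention that ReLU has derivative zero at the origin. Let $J(y)=\partial f/\partial\theta$ and $D_\ell=\partial f/\partial u_\ell$. The sharpness at $y$ is
$$T(y):=\|J(y)\|_F^2=\sum_{\ell=1}^L\|D_\ell\|_F^2\big(\|h_{\ell-1}\|^2+\beta_\ell\big),\tag{1}$$
where $\beta_\ell=1$ if layer $\ell$ has a bias and $\beta_\ell=0$ otherwise.

## 3 Linear stability and sharpness

Consider SGD with LR $\eta$ and $B$ fresh samples per step, and linearize the network at $\theta$. The difference between two runs on the same minibatches satisfies
$$\delta_{t+1}=(I-\eta G_t)\delta_t,\qquad G_t=\frac1B\sum_{j=1}^BJ(y_{t,j})^\top J(y_{t,j}).$$

**Definition 3.1.** The parameter $\theta$ is *linearly stable* if $\sup_t\mathbb E\|\delta_t\|^2<\infty$ for every $\delta_0$. We write $\mathcal R^*$ for the infimum of $\mathcal R$ over all linearly stable networks of the given class and depth, with $\inf\emptyset=\infty$.

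At a zero-loss minimum, this is the usual mean-square stability. We do not require $\theta$ to be stationary, so lower bounds on $\mathcal R^*$ apply in particular to all stable local minima.

**Proposition 3.2.** If $\theta$ is linearly stable, then $\mathbb ET\le 2dB/\eta$. Conversely, $\theta$ is linearly stable for every $B$ if
$$\mathbb E\big[T\|J\delta\|^2\big]\le\frac2\eta\,\mathbb E\|J\delta\|^2\quad\text{for all }\delta.\tag{2}$$

The first assertion is the bound of Wu and Su (2023), adapted to vector outputs and minibatches. The proof is in Appendix B.

## 4 Two- and three-layer ReLU networks

The main results of this section hold for inner-bias-free networks of any depth. They therefore cover all standard networks of depth two or three.

For $S\subseteq[n]$, let $P_S=\operatorname{conv}\{x_j:j\in S\}$. For $i\in S$, let $V(i,S)$ be the linear space parallel to the smallest face of $P_S$ containing $x_i$. Define
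$$\Phi(S)=\frac1n\Big(\sum_{i\in S}\dim V(i,S)+d\,(n-|S|)\Big),\qquad
\Phi_L=\begin{cases}\Phi([n]),&L=2,\\ \min_S\Phi(S),&L\ge3.\end{cases}$$
The two relevant LR scales are
$$\eta_-=\sigma^{2/L}\gamma^{-2+2/L},\qquad \eta_+=\gamma^{-2+2/L}.$$

**Theorem 4.1.** Consider inner-bias-free networks. For every data set, $L\ge2$, $B$ and $\varepsilon>0$, there is $c>0$ such that the following hold for all $\sigma\le c$ and $\gamma\ge1$.

- (a) If $\eta\ge\eta_-/c$, then $\mathcal R^*\ge\Phi_L-\varepsilon$.
- (b) If $\eta\le c\,\eta_+$, then $\mathcal R^*\le\Phi_L+\varepsilon$.
- (c) If $\eta\le c\,\eta_-$, then $\mathcal R^*\le\varepsilon$.

Thus, as $\sigma\to0$,
$$\mathcal R^*\to0\ \text{ if }\eta\ll\eta_-,\qquad \mathcal R^*\to\Phi_L\ \text{ if }\eta_-\ll\eta\ll\eta_+ .$$
For score prediction, $\eta_-=\sigma^2$ at every depth.

For data in general position, each point of $S$ is a vertex or an interior point of $P_S$. Then $\Phi_L=d(1-v/n)$. Here $v$ is the number of vertices of the full hull if $L=2$, and the size of the largest subset in convex position if $L\ge3$.

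Part (a) follows from an explicit bound. A point lies in the relative interior of its smallest face. Hence there is $\rho>0$ such that $x_i+\rho v\in P_S$ for all $S$, all $i\in S$ and all unit vectors $v\in V(i,S)$.

**Proposition 4.2.** Let $\varepsilon\in(0,1/2]$ and $\tau=n\,\mathbb ET/\varepsilon$. An inner-bias-free network satisfies $\mathcal R\ge(1-8\sqrt\varepsilon)\Phi_L$ whenever
$$\sigma\max\big\{1,\ \tau^{L/2}(\varepsilon\gamma)^{1-L}\big\}\le\frac{\varepsilon^2\rho}{16\,d^{5/2}}.\tag{3}$$

**Proof idea.** Wherever the output differs appreciably from the output bias, small sharpness forces $\|h_1\|$ to be small. Since $\|h_1\|$ is a convex function of the input, this bound spreads over the convex hull of the points that the network attempts to fit. Along a face of that hull, it holds over distances of order one rather than $\sigma$. The first layer is then almost constant along the face at the scale of the noise, so the network cannot predict the noise in those directions. Appendix C contains the proofs for this section.

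**Comparison with existing works.** For $d=1$ and $n\ge2$, we have $\Phi_L=1-2/n$. In the setting $d=1$, $L=2$, Wu et al. (2025) bound the excess risk away from zero, under a somewhat different parameterization. Theorem 4.1 gives its exact limiting value, shows that the threshold has the right order, and removes the restriction on the dimension.

### 4.1 The role of dimension

**Corollary 4.3.** If the $x_i$ are i.i.d. with a density on a $k$-dimensional affine subspace, $k\ge1$, then $\Phi_L\to k$ almost surely as $n\to\infty$. If every $x_i$ is a vertex of the convex hull, then $\Phi_L=0$.

The value $k$ is the risk of the predictor that returns the component of the noise normal to the subspace. In the first case, a stable network can therefore learn the support, but gains asymptotically nothing from the individual examples.

The second case includes every data set whose points have equal norms. For nearly orthogonal data, the constants are also mild.

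**Proposition 4.4.** Suppose $\|x_i\|^2=d$ and $\langle x_i,x_j\rangle\le d/4$ for $i\ne j$. Let $K\ge1$ and $\sigma\le1/(14K)$. Condition the noise on the event
$$\|z\|_\infty\le K,\qquad \max_j|\langle x_j,z\rangle|\le K\sqrt d,$$
which has probability at least $1-2(n+d)e^{-K^2/2}$. Then some two-layer network of width $2nd$ has zero loss and is linearly stable for every $\eta\le1/(24\gamma Kd)$.

For comparison, the argument of Proposition 3.2 shows that even the linear model $y\mapsto Wy$ needs $\eta\le2/d$ on these data when $B=1$.

### 4.2 The comparison between SGD and GD

Earlier work on denoising uses only the largest Hessian eigenvalue. At depth two, this suffices for interior points, with the exact Hessian and with no bound on the weights or the residuals.

**Proposition 4.5.** Let $L=2$ and $X=\max_i\|x_i\|$. Suppose that $\mathcal L$ is twice differentiable at $\theta$ and $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le2/\eta$. Let $U_r$ be the set of points whose closed $r$-ball lies in $P_{[n]}$. Then $f_\theta$ is Lipschitz on $U_r$ with constant
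$$\frac{2\sqrt d\,n^2(1+X)}{\eta r^2}.$$

By Lemma A.1 below, the risk at each interior training point is then at least $d-o(1)$ when $\sigma\to0$ and $\eta\gg\sigma/\gamma$.

The bound also constrains sampling. Take $\gamma=1$ and the sampling equation $dy/d\sigma=f_\sigma(y)$. Suppose that each $f_\sigma$ satisfies the proposition with the same $\eta$, and that solutions are unique for $\sigma>0$. By Grönwall's inequality, two solutions converging to the same interior point as $\sigma\to0$ coincide. A sampler initialized from a density therefore outputs an interior training point with probability zero.

At depth three, the full-batch form of Definition 3.1 has no such effect.

**Proposition 4.6.** Let $L=3$ and $d\ge2$, and fix any $\sigma$, $\gamma$ and $\eta<2$. The infimum of $\mathcal R$ over networks with $\lambda_{\max}(\mathbb EJ^\top J)\le2/\eta$ equals its infimum over all measurable functions.

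Minibatch noise is thus essential to Theorem 4.1(a) at this depth.

## 5 Deep ReLU networks

We now allow biases in all layers.

**Theorem 5.1.** Consider standard networks of depth $L\ge4$. For every data set, $B$ and $\varepsilon>0$, there is $c>0$ such that the following hold for all $\sigma\le c$ and $\gamma\ge1$.

- (a) If $\eta\le c/\gamma$, then $\mathcal R^*\le\varepsilon$. Width $O(\gamma^2/\sigma^4)$ suffices.
- (b) If $\eta\ge1/(c\gamma)$, then $\mathcal R^*\ge d-\varepsilon$. This part holds at every depth.

The intermediate regime has disappeared. Up to constants, an LR that rules out memorization also rules out any improvement on the zero predictor. The reason is that an inner bias lets a layer cancel the derivative along the direction of its input. This breaks the homogeneity behind Proposition 4.2. The proof is in Appendix D.

**Remark 5.2.** Under Gaussian noise, we do not claim that the networks in our upper bounds are stationary. However, those that memorize every point output exactly $\gamma z$ when $\|z\|\le K$, and satisfy $T\le2/\eta$ there. Any $K$ can be used, after decreasing $c$. For noise conditioned on this event, they are linearly stable global minima with zero loss.

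## 6 Conclusion

Whether a large LR prevents memorization depends on the convex geometry of the data and on the depth. Shallow stable networks cannot resolve noise along the faces of the convex hull of the points they fit. This is a strong restriction for data that fill a subspace, and it is empty for data in convex position. Deeper networks with biases escape it altogether.

Our results describe which networks are linearly stable. They do not say which of these SGD reaches from a given initialization. Where stable memorizing networks exist, an explanation of generalization needs something beyond linear stability, such as training time or limited width.

# Appendix

## A Technical background

We use three classical facts.

- **Hoffman (1952).** If $P=\{y:\langle u,y\rangle\le c_u\text{ for all }u\in\mathcal U\}$ is nonempty and $\mathcal U$ is finite, there is $C$ such that $\operatorname{dist}(y,P)\le C\max_u(\langle u,y\rangle-c_u)_+$ for all $y$.
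- **Borell (1974).** Every log-concave random vector satisfies $\mathbb E\|Y\|^4\le C(\mathbb E\|Y\|^2)^2$, with an absolute constant $C$.
- **Ranga Rao (1962).** For i.i.d. samples from a density on $\mathbb R^k$, the empirical measure converges almost surely, uniformly over all convex Borel sets.

**Lemma A.1.** Let $\Pi$ be an orthogonal projection of rank $k$. Obtain $z'$ from $z\sim\mathcal N(0,I_d)$ by resampling $\Pi z$. If $\varepsilon\le1$ and $\mathbb P(\|g(z)-g(z')\|>2\varepsilon)\le7\varepsilon$, then
$$\mathbb E\|g(z)-z\|^2\ge(1-8\sqrt\varepsilon)k.$$

*Proof.* Assume the left side is finite. The errors $e=g(z)-z$ and $e'=g(z')-z'$ are i.i.d. given $(I-\Pi)z$. Hence $\mathbb E\|e\|^2\ge\frac12\mathbb E\|e-e'\|^2$.

Put $w=z-z'$, so that $\mathbb E\|w\|^2=2k$ and $\mathbb E\|w\|^4\le12k^2$. Outside an event of probability at most $7\varepsilon$, we have $\|e-e'\|^2\ge\|w\|^2-4\varepsilon\|w\|$. By Cauchy–Schwarz,
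$$\mathbb E\|e\|^2\ge k-\sqrt{21\varepsilon}\,k-2\varepsilon\sqrt{2k}\ge(1-8\sqrt\varepsilon)k.\qquad\square$$

**Lemma A.2.** Suppose $T(y)\le\kappa(1+\|y\|^2)$. Suppose also that the activation pattern is constant on each open box of a finite axis-parallel grid whose breakpoints lie in $[-A,A]$. Then $\mathbb E[T\|J\delta\|^2]\le C\kappa\,\mathbb E\|J\delta\|^2$ for all $\delta$, where $C$ depends only on $A$ and the data.

*Proof.* Condition on $i$ and on the box containing $y$. Each coordinate of $y$ is then a Gaussian of variance at most one, conditioned on an interval whose finite endpoints lie in $[-A,A]$. Thus $y$ is log-concave and has a bounded fourth moment. On the box, $J\delta$ is affine in $y$, so it is also log-concave. Cauchy–Schwarz and Borell's inequality give the claim conditionally. Averaging completes the proof. $\square$

## B Proof for Section 3

The map $\mathcal TQ=\mathbb E[(I-\eta G)Q(I-\eta G)]$ is self-adjoint on symmetric matrices with the Frobenius inner product. Stability makes its powers bounded, because the matrices $\delta\delta^\top$ span that space. Its norm is therefore at most one.

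The inequality $\langle I,\mathcal TI\rangle\le\langle I,I\rangle$ reads $\eta\,\mathbb E\|G\|_F^2\le2\,\mathbb E\operatorname{tr}G$. Since $G$ has rank at most $dB$,
$$\mathbb E\|G\|_F^2\ge(\mathbb E\operatorname{tr}G)^2/(dB).$$
Together with $\mathbb E\operatorname{tr}G=\mathbb ET$, this proves the first assertion.

For the converse, Jensen's inequality gives $\mathbb E\|G\delta\|^2\le\mathbb E[T\|J\delta\|^2]$. Under (2),
$$\mathbb E\|(I-\eta G)\delta\|^2\le\|\delta\|^2-2\eta\,\mathbb E\|J\delta\|^2+\eta^2\,\mathbb E[T\|J\delta\|^2]\le\|\delta\|^2.\qquad\square$$

## C Proofs for Section 4

### C.1 Proof of Proposition 4.2 and Theorem 4.1(a)

Set
$$R=\sqrt{d/\varepsilon},\qquad \lambda=\varepsilon/d,\qquad \mu=\frac{\lambda}{4R\sqrt d},\qquad s_0=\frac{\mu\rho}\sigma,\qquad M=\frac{\tau^{(L-1)/2}}{(\varepsilon\gamma)^{L-2}}.$$
Condition (3) is equivalent to
$$s_0\ge4R\max\{1,\ M\sqrt\tau/(\varepsilon\gamma)\}.\tag{4}$$
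Markov's inequality gives $\mathbb P(\|z\|>R)<\varepsilon$, and $\mathbb P(T(x_i+\sigma z)>\tau)\le\varepsilon$ for every $i$.

**Step 1: a convex set.** Layers $3,\dots,L-1$ have no bias, so $f-b_L=D_\ell h_\ell$ for $2\le\ell\le L-1$. Multiply the resulting norm inequalities and use $D_L=I$ and (1). This gives
$$\|f-b_L\|^{L-2}\,\|h_1\|\le\prod_{\ell=2}^L\|D_\ell\|\,\|h_{\ell-1}\|\le T^{(L-1)/2}.\tag{5}$$

The coordinates of $h_1$ are nonnegative and convex, so $\mathcal K=\{y:\|h_1(y)\|\le M\}$ is convex. Define
$$Z_i=\{z:x_i+\sigma z\in\mathcal K\},\qquad S=\{i:\mathbb P(z\in Z_i)\ge\varepsilon\}.$$
For $L\ge3$, inequality (5) shows that
$$y\notin\mathcal K,\quad T(y)\le\tau\quad\Longrightarrow\quad\|f(y)-b_L\|<\varepsilon\gamma.\tag{6}$$
For $L=2$, the premise of (6) is impossible. In that case $\mathbb P(z\in Z_i)\ge1-\varepsilon$ for all $i$, and $S=[n]$. Thus $\Phi(S)\ge\Phi_L$ in both cases.

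For every $j\in S$, choose $z_j\in Z_j$ with $\|z_j\|\le R$. This is possible because $\mathbb P(\|z\|>R)<\varepsilon$.

**Step 2: the set extends along faces.** Fix $i\in S$, write $V=V(i,S)$, and let
$$Z_i^\circ=\{z:z\pm\lambda e_k\in Z_i\text{ for all }k\in[d]\}.$$
Every line meets $Z_i$ in an interval, so $\mathbb P(z\in Z_i\setminus Z_i^\circ)\le2d\lambda/\sqrt{2\pi}\le\varepsilon$. If $z\in Z_i^\circ$, convexity shows that the ball of radius $\lambda/\sqrt d$ about $z$ lies in $Z_i$.

Let $z\in Z_i^\circ$ with $\|z\|\le R$, and let $v\in V$ be a unit vector. Write $x_i+\rho v=\sum_{j\in S}p_jx_j$ as a convex combination, and put $\bar z=\sum_jp_jz_j$. By convexity of $\mathcal K$, we have $(\rho/\sigma)v+\bar z\in Z_i$. Moreover,
$$z+s_0v=(1-\mu)\Big(z+\frac{\mu(z-\bar z)}{1-\mu}\Big)+\mu\Big(\frac\rho\sigma v+\bar z\Big).$$
The first point on the right is within $4\mu R=\lambda/\sqrt d$ of $z$, so it lies in $Z_i$. Consequently,
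$$z+\{w\in V:\|w\|\le s_0\}\subseteq Z_i.\tag{7}$$

Now take $\tilde z\in z+V$ within distance $s_0/2$ of $z$, and a unit vector $v\in V$. Regard $h_1$ as a function of the noise. Suppose a neuron is active at $\tilde z$ and has slope $q$ in direction $v$. Then its value at one of the points $\tilde z\pm s_0v/2$ is at least $|q|s_0/2$. Both points lie in $Z_i$ by (7). Summing squares over the active neurons gives
$$\|\partial_vh_1(\tilde z)\|\le2\sqrt2\,M/s_0.\tag{8}$$

**Step 3: resampling.** Let $\Pi$ project onto $V(i,S)$ if $i\in S$, and let $\Pi=I$ otherwise. Take $z'$ as in Lemma A.1, and put $y=x_i+\sigma z$ and $y'=x_i+\sigma z'$. We claim that
$$\mathbb P\big(\|f(y)-f(y')\|>2\varepsilon\gamma\big)\le7\varepsilon.\tag{9}$$

If $i\notin S$, then (6) applies to both $y$ and $y'$ with probability at least $1-4\varepsilon$. This gives (9).

If $i\in S$, use the Maurey–Pisier path (Pisier, 1986)
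$$z_\phi=(I-\Pi)z+\cos\phi\,\Pi z+\sin\phi\,\Pi z',\qquad 0\le\phi\le\pi/2.$$
Each $z_\phi$ is standard Gaussian. Hence $\mathcal I=\int_0^{\pi/2}T(x_i+\sigma z_\phi)^{1/2}\,d\phi$ satisfies $\mathbb E\mathcal I^2\le(\pi/2)^2\varepsilon\tau$. With probability at least $1-7\varepsilon$, all of the following hold:
$$\|z\|,\|z'\|\le R,\qquad z,z'\notin Z_i\setminus Z_i^\circ,\qquad T(y),T(y')\le\tau,\qquad \mathcal I\le\tfrac\pi2\sqrt\tau.$$

On this event, if both $z$ and $z'$ lie outside $Z_i$, we again use (6). Otherwise one of them lies in $Z_i^\circ$. The path moves parallel to $V$, stays within $2R\le s_0/2$ of that endpoint, and has speed at most $\sqrt2R$. Along it, $df/d\phi=D_1\,dh_1/d\phi$ almost everywhere, and $\|D_1\|\le\sqrt T$. By (8) and (4),
$$\|f(y)-f(y')\|\le\frac{4MR}{s_0}\,\mathcal I\le\frac\pi2\,\varepsilon\gamma.$$
This proves (9).

Apply Lemma A.1 to $g(z)=f(x_i+\sigma z)/\gamma$ and average over $i$. We obtain $\mathcal R\ge(1-8\sqrt\varepsilon)\Phi(S)$. Since $\mathcal R\ge0$ and $\Phi(S)\ge\Phi_L$, Proposition 4.2 follows.

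For a stable network, Proposition 3.2 bounds the left side of (3) by $\max\{\sigma,\,C(\eta_-/\eta)^{L/2}\}$, where $C$ depends only on $n,d,B,L,\varepsilon$. After adjusting $\varepsilon$, this proves Theorem 4.1(a). $\square$

### C.2 Proof of Theorem 4.1(b) and (c)

We first choose a large radius $K\ge1$ and then take $\sigma$ small. Constants $C,c$ may depend on $K$, $L$ and the data, but not on $\sigma$, $\gamma$ or $\eta$.

**Rescaling.** Consider a reference network with activations $\bar h_\ell$, whose widths and weight matrices $W_2,\dots,W_L$ are bounded by $C$. For $\Lambda\ge1$, set
$$\kappa=(\Lambda\gamma^{L-1})^{2/L},\qquad \alpha_0=1,\qquad\alpha_1=\gamma/\sqrt\kappa,\qquad\alpha_\ell=\Lambda(\gamma/\sqrt\kappa)^\ell\quad(\ell\ge2).$$
Rescale the parameters so that $u_\ell$ is multiplied by $\alpha_\ell$. The output is multiplied by $\alpha_L=\gamma$, and $\|D_\ell\|_F\le C\gamma/\alpha_\ell$.

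The ratio $\gamma\alpha_{\ell-1}/\alpha_\ell$ equals $\sqrt\kappa$, except that it equals $\sqrt\kappa/\Lambda$ for $\ell=2$. Also, $(\gamma/\alpha_\ell)^2\le\kappa$ for $\ell\in\{1,2,L\}$. Thus (1) gives
$$T\le C\kappa\Big(1+\|y\|^2+\Lambda^{-2}\|\bar h_1\|^2+\sum_{\ell=2}^{L-1}\|\bar h_\ell\|^2\Big).\tag{10}$$

**Part (c).** The problem is rotation invariant, so assume that the data have distinct values in every coordinate. Fix a compactly supported, continuous, piecewise linear function $\chi$ with $\chi(s)=s$ on $[-2K,2K]$ and $|\chi|\le2K$. Define
$$g_k(y)=\sum_{i=1}^n\chi\big((y_k-x_{ik})/\sigma\big).\tag{11}$$
For small $\sigma$, the summands have disjoint supports. Hence $|g_k|\le2K$, and $g(x_i+\sigma z)=z$ when $\|z\|\le K$. The risk of $\gamma g$ is at most $\mathbb E[(2K\sqrt d+\|z\|)^2;\|z\|>K]$, which is below $\varepsilon$ for large $K$.

The function $g$ is a fixed linear combination of boundedly many ReLU features, with $\|\bar h_1\|\le C(1+\|y\|)/\sigma$. If $L\ge3$, let each later hidden layer carry the positive vector $g+3K\mathbf 1$, and remove the offset with the output bias.

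Take $\Lambda=1/\sigma$, so that $\kappa=1/\eta_-$. By (10), $T\le C\kappa(1+\|y\|^2)$. Lemma A.2 gives (2) for $\eta\le c\eta_-$.

**Part (b): the features.** Fix a nonempty $S$ and write $P=P_S$. For each nonempty face $F$ of $P$, including $P$ itself, let $N_F$ be the orthogonal complement of its direction space. The vectors $v$ for which $\langle v,\cdot\rangle$ is maximized over $P$ exactly on $F$ form a nonempty relatively open cone in $N_F$. Choose from this cone a basis $\mathcal V_F$ of $N_F$ consisting of unit vectors.

Starting from the largest face, define matrices $A_F$ by
$$\sum_{F'\supseteq F}A_{F'}=\Pi_{N_F},$$
where $\Pi_{N_F}$ is the orthogonal projection. Since $N_{F'}\subseteq N_F$ for $F'\supseteq F$, the rows of $A_F$ lie in $N_F$. We can therefore write $A_F=\sum_{v\in\mathcal V_F}a_vv^\top$.

Let $\psi(s)=2(s+K)_+-(s+2K)_+$. It equals $s$ for $s\ge-K$ and vanishes for $s\le-2K$. Define
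$$g(y)=\sum_F\sum_{v\in\mathcal V_F}a_v\,\psi\Big(\frac{\langle v,y\rangle-\max_{x\in P}\langle v,x\rangle}\sigma\Big).$$

Let $i\in S$ and $y=x_i+\sigma z$. The argument of $\psi$ equals $\langle v,z\rangle$ if $x_i\in F$, and is at most $\langle v,z\rangle-c/\sigma$ otherwise. For small $\sigma$, it follows that
$$g(y)=z-\Pi_{V(i,S)}z\quad\text{if }\|z\|\le K,\qquad \|g(y)\|\le C_0\|z\|\quad\text{for all }z,\tag{12}$$
where $C_0=\sum\|a_v\|$ does not depend on $K$. For large $K$, the risk at $i$ is thus at most $\dim V(i,S)+\varepsilon/2$. Each ReLU feature in $g$ is at most $2K+\operatorname{dist}(y,P)/\sigma$.

From now on take $\Lambda=1$, so that $\kappa=1/\eta_+$.

**Part (b) for $L=2$.** Take $S=[n]$. Then (10) gives $T\le C\kappa(1+\|z\|^2)$. To prove (2), normalize $\mathbb E\|J\delta\|^2=1$, the case of zero being trivial. It suffices to show that, for every $i$ and almost every $z$,
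$$\|J(x_i+\sigma z)\delta\|\le C(1+\|z\|).\tag{13}$$

Write $J\delta=q_0+\sum_Hq_H\mathbf 1_{H^+}$. Here $H$ ranges over the distinct kink hyperplanes, $H^+$ is one side of $H$, and the functions $q_0,q_H$ are affine. In the coordinate $z$ around $x_i$, each hyperplane is either independent of $\sigma$ or at distance at least $c/\sigma$ from the origin.

On $\{\|z\|<c/\sigma\}$, the function $J\delta$ is therefore affine on each cell of a fixed finite arrangement. Choose a fixed ball meeting all these cells. Equivalence of norms on this ball bounds the coefficients of every affine piece by $C$. This proves (13) for $\|z\|<c/\sigma$.

Each $H$ is independent of $\sigma$ around some data point $x_j$. There, $q_H$ is the difference of two adjacent pieces, so $\|q_H(y)\|\le C(1+\|y-x_j\|/\sigma)$. The function $q_0$ is one piece minus some of the $q_H$. Hence $\|J(x_i+\sigma z)\delta\|\le C(1/\sigma+\|z\|)$, which proves (13) for $\|z\|\ge c/\sigma$ as well. Thus (2) holds for $\eta\le c\eta_+$.

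**Part (b) for $L\ge3$.** Choose a nonempty $S$ minimizing $\Phi$. Adding the data points that lie in $P_S$ cannot increase $\Phi$, so assume $x_i\notin P$ for $i\notin S$.

Describe $P$ by finitely many inequalities $\langle u,y\rangle\le c_u$ with $\|u\|=1$. Add the summands of
$$q(y)=\sum_u\big((\langle u,y\rangle-c_u)/\sigma-K\big)_+$$
to the first layer. Hoffman's bound gives $\operatorname{dist}(y,P)/\sigma\le C(1+q)$. Hence $\|\bar h_1\|$ and $\|g\|$ are at most $A(1+q)$ for some constant $A$.

Let the second layer consist of
$$\big(g_k+2A(1-q)\big)_+\quad(k\in[d]),\qquad \big(2A(1-q)\big)_+ .$$
Copy these values through the remaining hidden layers. The $k$-th output is the $k$-th value minus the last one. It equals $g_k$ when $q=0$, and never exceeds $|g_k|$ in magnitude.

If $q>3$, the second layer is inactive, so the output is zero and $T=d$. If $q\le3$, then $y$ and all reference activations are bounded. By (10), $T\le C\kappa$ everywhere, which gives (2) for $\eta\le c\eta_+$.

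For $i\in S$ and $\|z\|\le K$, we have $q=0$. So (12) holds for the new output as well. For $i\notin S$, the reference output is bounded and vanishes with probability tending to one as $\sigma\to0$. The risk at such a point tends to $d$. The total risk is therefore at most $\Phi(S)+\varepsilon$ for small $\sigma$. $\square$

### C.3 Proof of Corollary 4.3

The second assertion follows from the definition. For the first, note that $\Phi_L\le\Phi([n])\le k$.

Take interiors and boundaries within the $k$-dimensional subspace, and apply Ranga Rao's theorem to closed convex sets and to their interiors. Almost surely, only $o(n)$ data points lie on the boundary of $P_S$, uniformly in $S$. Every other point contributes at least $k$ to $n\Phi(S)$. Hence $\Phi_L\ge k-o(1)$. $\square$

### C.4 Proof of Proposition 4.4

Put $v_{ik}^\pm=x_i/\sqrt d\pm e_k/4$ and $\alpha=\sqrt{\gamma/K}$. Use the neurons
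$$\alpha\big(\langle v_{ik}^\pm,y-x_i\rangle/\sigma+2K\big)_+$$
with output weights $\pm(2\gamma/\alpha)e_k$ and zero output bias.

For $j\ne i$, we have $\langle v_{ik}^\pm,x_j-x_i\rangle\le-\sqrt d/4$. The noise satisfies $|\langle v_{ik}^\pm,z\rangle|\le5K/4$. Thus exactly the $2d$ neurons with index $i$ are active at $y=x_i+\sigma z$, and the output is $\gamma z$.

At such a point, $D_1D_1^\top=8\gamma K\,I$, $\|y\|^2+1\le3d$ and $\|h_1\|^2\le22\gamma Kd$. Therefore $\|J\|^2\le47\gamma Kd$. For $\eta\le1/(24\gamma Kd)$, every minibatch has $\|I-\eta G\|\le1$. $\square$

### C.5 Proof of Proposition 4.5

Write $f(y)=b+\sum_ja_j(u_j(y))_+$ with $u_j(y)=\langle w_j,y\rangle+c_j$. Put $m_j=\mathbb E(u_j(y))_+$ and $\nu_j=\|(w_j,c_j)\|$, and ignore neurons with $\nu_j=0$.

The network is affine in the $a_j$. It is also locally affine under the radial perturbations $(w_j,c_j)\mapsto(1+s_j/\nu_j)(w_j,c_j)$. On each of these two subspaces, the Hessian form equals $\mathbb E\|J\delta\|^2$, which is at least $\|\mathbb EJ\delta\|^2$.

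The first subspace gives $\sum_jm_j^2\le2/\eta$. The second bounds by $2/\eta$ the squared spectral norm of the matrix with columns $a_jm_j/\nu_j$. That matrix has $d$ rows, so
$$\sum_j\|a_j\|^2m_j^2/\nu_j^2\le2d/\eta.$$

If neuron $j$ is active at $y\in U_r$, Jensen's inequality gives
$$nm_j\ge\max_iu_j(x_i)\ge u_j(y)+r\|w_j\|.$$
Thus $\|w_j\|\le nm_j/r$. Since $r\le X$, we also have $\nu_j\le u_j(y)+(1+X)\|w_j\|\le n(1+X)m_j/r$. By Cauchy–Schwarz,
$$\sum_{j\text{ active at }y}\|a_j\|\|w_j\|\le\frac{n^2(1+X)}{r^2}\sum_j\frac{\|a_j\|m_j}{\nu_j}\,m_j\le\frac{2\sqrt d\,n^2(1+X)}{\eta r^2}.$$
The set $U_r$ is convex, so this bounds the Lipschitz constant. $\square$

### C.6 Proof of Proposition 4.6

It suffices to approximate any continuous, compactly supported function $g$ in $L^2$ of the law of $y$. Partition a cube containing its support into cubes $Q=\prod_k[s_k,s_k+\Delta]$. For $\zeta\in(0,1/2)$, define
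$$\varphi_Q(y)=\Big(1-\frac1{\zeta\Delta}\sum_k\big[(s_k+\zeta\Delta-y_k)_++(y_k-s_k-\Delta+\zeta\Delta)_+\big]\Big)_+ .$$
This function vanishes outside $Q$ and equals one on the concentric cube of side $(1-2\zeta)\Delta$. Hence the three-layer network $\sum_Qg(\text{center of }Q)\,\varphi_Q$ approximates $g$ once $\zeta$ and $\Delta$ are small.

Fix $\zeta$. Constants may now depend on everything except $\Delta$. Share the $O(1/\Delta)$ first-layer ramps among the cubes, and scale the two hidden layers by $\alpha_1$ and $\alpha_2$.

At any input, at most one bump is active, and at most $2d$ first-layer neurons have a nonzero derivative. A given first-layer neuron has derivative at most $C/(\alpha_1\Delta)$, supported in a bounded slab of probability at most $C\Delta$. A given bump is active with probability at most $C\Delta^d$, and there $\|h_1\|^2\le C\alpha_1^2/\Delta$.

Consider the diagonal blocks of $\mathbb EJ^\top J$ for layer one, layer two, the output weights and the output bias. Their norms are at most
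$$\frac C{\alpha_1^2\Delta},\qquad \frac{C\Delta^d(1+\alpha_1^2/\Delta)}{\alpha_2^2},\qquad C\Delta^d\alpha_2^2,\qquad 1.$$
Take $\alpha_1^2=\Delta^{-3/2}$ and $\alpha_2^2=\Delta^{1/2-d}$. The first three bounds become $O(\Delta^{1/2})$, $O(\Delta^{2d-3})$ and $O(\Delta^{1/2})$.

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. For $d\ge2$, it follows that $\lambda_{\max}(\mathbb EJ^\top J)\le1+o(1)$, which is below $2/\eta$ for small $\Delta$. $\square$

## D Proof for Section 5

**Part (a).** We use the function (11) and the conventions of Appendix C.2. Each coordinate has its own subnetwork, so write $s=y_k$ and $g(s)=g_k(y)$. This function is $C/\sigma$-Lipschitz.

Set $\alpha=\sqrt\gamma/\sigma$ and $\Delta=\sigma^4/\gamma^2$. Choose a grid $s_0<\dots<s_N$ of spacing $\Delta$, with $N\le C/\Delta$, covering a fixed interval that contains the support of $g$ in its interior. The layers are as follows.

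1. The first layer computes $\alpha(s-s_j)_+$ and $\alpha(s_j-s)_+$.
2. The second computes the hat functions $p_j=(1-|s-s_j|/\Delta)_+$. For $j=0$ and $j=N$, use only the ramp pointing into the grid. Then $\sum_jp_j=1$ on the whole line.
3. Each of the layers $3,\dots,L-1$ applies the map
$$\Psi(p)_j=\Big(\tfrac12+\tfrac12(p_j-p_{j-1}-p_{j+1})-\sum_{|l-j|\ge2}p_l\Big)_+,$$
with missing indices read as zero. Layer $L-1$ is then scaled by $\sqrt\gamma$.
4. The output weights are $\sqrt\gamma\,g(s_j)$, and the output bias is zero.

For $s\in(s_j,s_{j+1})$, only $p_j$ and $p_{j+1}$ are nonzero, and they sum to one. Direct substitution gives $\Psi(p)=p$, with negative preactivations at all other indices. Outside the grid, we also have $\Psi(p)=p$, and the only active hat has output weight zero.

The output is therefore $\gamma$ times the linear interpolant of $g$. It equals $\gamma z_k$ when $\|z\|\le K$, and is bounded by $2\gamma K$. As before, the risk is at most $\varepsilon$ for large $K$.

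On its two active coordinates, $\Psi$ has Jacobian
$$\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
which is a projection. For every $2\le\ell\le L-2$, the nonzero entries of $D_\ell$ in this subnetwork are thus $\pm\frac\gamma2(g(s_j)-g(s_{j+1}))$. Consequently,
$$\|D_1\|_F\le\frac{C\gamma}{\sigma\alpha},\qquad \|D_\ell\|_F\le\frac{C\gamma\Delta}\sigma\quad(2\le\ell\le L-2),\qquad \|D_{L-1}\|_F\le C\sqrt\gamma.$$
The activations satisfy
$$\|h_1\|^2\le\frac{C\alpha^2(1+\|y\|^2)}\Delta,\qquad \|h_\ell\|^2\le d\quad(2\le\ell\le L-2),\qquad \|h_{L-1}\|^2\le d\gamma.$$
Substituting into (1) gives
$$T\le C\Big(\frac{\gamma^2}{\sigma^2\alpha^2}+\frac{\gamma^2\alpha^2\Delta}{\sigma^2}+\gamma\Big)(1+\|y\|^2)\le C\gamma(1+\|y\|^2).$$
The activation pattern is constant on the boxes of the grid. Lemma A.2 therefore gives (2) for $\eta\le c/\gamma$.

**Part (b).** Since layer $L-1$ has a bias, (1) gives
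$$\|f-b_L\|=\|D_{L-1}h_{L-1}\|\le T.$$
Suppose the network is stable and $\eta\gamma\ge2ndB/\varepsilon^2$. By Proposition 3.2 and Markov's inequality, for each $i$,
$$\mathbb P\big(\|f(x_i+\sigma z)-b_L\|>\varepsilon\gamma\big)\le\varepsilon.$$
Lemma A.1 with $\Pi=I$ yields $\mathcal R\ge(1-8\sqrt\varepsilon)d$. Adjusting $\varepsilon$ completes the proof. $\square$
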